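# Evolvability from Shared Experiences

Claude

*Autonomous unpublished manuscript*

## Abstract

In Valiant's model of evolution the variants that arise in a generation are compared on randomly drawn conditions. The accepted account is that this process is no stronger than learning from statistical queries, and that over unknown distributions it cannot evolve even conjunctions. That account applies when every variant is tested on a sample of its own. We analyze the model when the competing variants meet the same conditions, as they do in the formulation of Kanade, Valiant and Vaughan. Evolvability for all distributions then lies strictly between statistical query learnability and PAC learnability. Conjunctions, decision lists and halfspaces are evolvable for all distributions, and so is an explicit class that statistical queries cannot learn. Parity functions remain unevolvable: with any polynomial sample size they need $2^{n^{\Omega(1)}}$ variants or generations. The proof rests on a structure theorem for the corners of polytopes.

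## 1 Introduction

Valiant [1] proposed a quantitative theory of which mechanisms can arise by variation and selection, and drew one principal conclusion from it. Evolvability is a restriction of PAC learnability [2], and the restriction is proper, because evolution can be simulated by statistical queries [3] and these cannot learn parity functions. He singled out as the main open question whether any significant class is evolvable for all distributions.

Feldman [4] went on to identify evolvability with learnability from correlational statistical queries. He deduced that decision lists and halfspaces [4], and even conjunctions [5], are not evolvable for all distributions. The standard positive example is the class of functions that are true at a single point [6].

These limitations depend on a detail of the definition. In each generation the variants are scored on a random sample of conditions. If each variant has its own sample, the scores are independent binomial variables whose means can be queried, and the results just quoted hold. Organisms that compete with one another, however, live through the same winters and the same epidemics. Valiant speaks of one set of experiments per step. Kanade, Valiant and Vaughan [7, footnote 2] explicitly use a single sample for all the variants, and mention independent samples as an alternative reading. With a single sample the survivor depends on the joint behavior of many variants on many examples, which their separate performances do not determine.

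We show that the two readings give different theories. With a single sample per generation the following hold.

1. Every class learnable from statistical queries is evolvable for all distributions. This answers Valiant's question positively, with deterministic Boolean hypotheses and his own performance measure and selection rule.
2. Some class is evolvable for all distributions but is not learnable from statistical queries. Thus no general simulation of evolution by statistical queries exists.
3. Parity functions are nevertheless not evolvable, even over the uniform distribution and with unlimited computation.

The third result restores Valiant's conclusion and takes most of the work. The outcome of a generation is decided by an intersection of many linear inequalities in the sample. We must show that no such polytope distinguishes parity labels from random ones with any inverse polynomial advantage, since a small advantage can be amplified over the generations. The pseudorandomness theorems known to us for polytopes with this many sides [8, 9] depend polynomially on the error, and so do not suffice. We prove that, with overwhelming probability, the nearly tight inequalities at a random point of a polytope are all close to integer combinations of a few of them. This gives an error of $2^{-n^{\Omega(1)}}$.

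Several earlier results are related. Feldman [6] obtained the power of statistical queries by changing the model to real-valued hypotheses with quadratic loss. Arbitrary queries on several examples at once were studied by Blum, Kalai and Wasserman [10], and shown to exceed statistical queries by Feldman and Ghazi [11]. Abbe et al. [12] showed that gradient descent on a batch of examples, with enough precision, simulates all of PAC learning. By our third result, selecting one survivor per batch does not.

## 2 Shared Experiences

Let $X=\{-1,1\}^n$ be the set of conditions, $D$ a distribution over $X$, and $f:X\to\{-1,1\}$ the ideal function.

**Definition 2.1** The *performance* of $r:X\to\{-1,1\}$ is $\mathrm{Perf}_f(r,D)=E_D[f(x)r(x)]$. A *sample* is a sequence $z=(z_1,\dots,z_s)$ of pairs $z_i=(x_i,y_i)$ from $\Omega=X\times\{-1,1\}$. The *score* of $r$ on it is $v(r)=\frac1s\sum_i y_ir(x_i)$. We write $P_f$ for the distribution of $(x,f(x))$ when $x$ is drawn from $D$.

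**Definition 2.2** A *statistical query* specifies a function $\psi:\Omega\to\{-1,1\}$ and a tolerance $\tau$, and is answered by any number within $\tau$ of $E_{P_f}\psi$. A class is *learnable from statistical queries* if one polynomial time algorithm, using queries of inverse polynomial tolerance, learns it over every $D$.

The table shows what sharing a sample can reveal. It gives the joint distribution of $f$ and a variant $\phi$ in two environments.

| | $f=1,\ \phi=1$ | $f=-1,\ \phi=1$ | $f=1,\ \phi=-1$ | $f=-1,\ \phi=-1$ |
|---|---|---|---|---|
| First | 1/8 | 1/8 | 3/8 | 3/8 |
| Second | 3/8 | 3/8 | 1/8 | 1/8 |

In both environments $\phi$ and the constant $-1$ have performance zero. If each is tested on one condition of its own, $\phi$ scores higher with probability 1/4 in both. If they are tested on the same condition, the probability is 1/8 in the first environment and 3/8 in the second.

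## 3 Definition of the Model

We follow [1, 7], with the additive tolerance of the journal version of [1]. Let $R$ be a class of polynomial evaluatable representations of Boolean functions. As in [1], several representations may compute the same function.

**Definition 3.1** A *$p$-neighborhood* is a polynomial time procedure, possibly randomized, that given $r\in R$ and $\varepsilon$ lists a set $\mathrm{Neigh}(r)\subseteq R$ containing $r$, together with a distribution on it that gives every member probability at least $1/p$.

**Definition 3.2** An *evolution step* from $r$, with sample size $s$ and tolerance $t>0$, draws one sample from $P_f^s$ and scores all of $\mathrm{Neigh}(r)$ on it. A neighbor $r'$ is *beneficial* if $v(r')\ge v(r)+t$. Otherwise it is *neutral* if $v(r')\ge v(r)-t$. The step outputs a beneficial neighbor if there is one, and a neutral neighbor if not, in each case in proportion to their probabilities.

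**Definition 3.3** A class $C$ is *evolvable over $D$* if there are $R$, a neighborhood, and values $p,s,1/t,g$ polynomially bounded in $n$ and $1/\varepsilon$, with the following property. For every $f\in C$ and every starting point $r_0$, the result $r_g$ of $g$ steps has performance above $1-\varepsilon$ with probability above $1-\varepsilon$. The class is *evolvable* if the same choices work for all $D$.

Let SQ, EV and PAC consist of the classes that are, for all distributions, learnable from statistical queries, evolvable, and PAC learnable, respectively.

**Theorem 3.1** $\mathrm{SQ}\subsetneq\mathrm{EV}\subsetneq\mathrm{PAC}$.

The inclusion of EV in PAC is Proposition 3.1 of [1], since a learner with random examples can run the process. It is strict by Theorem 4.1, as parities are PAC learnable by Gaussian elimination. Theorems 5.1 and 5.2 give the rest.

We prepare by describing an evolution step in two ways. For a function $u$ on $\Omega$ write $S(u)=\sum_i u(z_i)$.

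**Definition 3.4** A *polytope with $p$ sides* is a set $\{z\in\Omega^s: S(\phi_j)\le\theta_j \text{ for } j=1,\dots,p\}$, where $\phi_j:\Omega\to\{-1,0,1\}$ and $\theta_j\in\mathbb R$.

**Proposition 3.1** *Fix $r$. After some randomness independent of the sample is fixed, $\Omega^s$ is partitioned into at most $2p$ polytopes, each with at most $2p$ sides, on each of which the outcome of the step is constant.*

**Proof** Order the neighbors by independent exponential variables whose rates are their probabilities. The step is equivalent to taking the first beneficial neighbor, or else the first neutral one. We have $v(r')-v(r)=\frac2sS(\phi)$, where $\phi(x,y)=y(r'(x)-r(x))/2$. As $S(\phi)$ is an integer, each comparison and its negation are inequalities of the permitted kind. For each neighbor, the event that it is chosen as beneficial and the event that it is chosen as neutral are therefore polytopes. ■

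**Definition 3.5** A *contest* is specified by circuits for a Boolean function $b$ and for a set $\mathcal M$ of Boolean functions. It draws a fresh sample of size two. Its outcome is 1 if some member of $\mathcal M$ scores higher than $b$, and 0 otherwise. We write $\mathrm{Win}(b,\mathcal M)$ for the probability of outcome 1.

The next proof uses Feldman's devices [4] of keeping a transcript in the representation and restarting it occasionally.

**Proposition 3.2** *Suppose that a randomized algorithm, whose only access to $f$ and $D$ is through contests, learns $C$ over all distributions with failure probability $\delta$ in time polynomial in $n$, $1/\varepsilon$ and $1/\delta$. Then $C$ is evolvable, with $s=2$ and any inverse polynomial tolerance $t<1$.*

**Proof** With these parameters a neighbor is beneficial if it scores higher than $r$, and neutral if it scores the same. Put $\delta=\varepsilon^2/100$. Let the learner achieve performance above $1-\varepsilon$ except with probability $\delta$, and let it always halt within $T$ steps. Choose a polynomial $K$ with $(T+1)(1-\varepsilon^2/12)^K\le\delta$.

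A representation consists of the circuit that it computes, a transcript of the learner's coins and contest outcomes, a mode, and a counter up to $K$. A *copy* of $r$ is a representation with the same circuit. Copies are always neutral. The modes are as follows.

(a) *Tossing a coin.* The neighbors are $r$ and two copies that append 0 and 1 to the transcript, all equally likely.

(b) *Installing $b$.* This mode is entered, with counter zero, when the learner requests a contest $(b,\mathcal M)$ or outputs $b$. There are three equally likely neighbors: $r$, a copy with the counter increased, and a representation that computes $b$ and is in mode (c) or (d), respectively. If the counter reaches $K$ the mode becomes (d), with the circuit unchanged.

(c) *Holding a contest.* A copy that appends 0 has probability $1-\delta/T$. The remainder is shared equally by $r$ and by representations that compute the members of $\mathcal M$ and append 1.

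(d) *Resting.* The neighbors are $r$ and, with probability $1/L$, a copy that begins a *fresh run* with an empty transcript. Malformed representations are treated as resting.

Outside mode (d) each step leaves $r$ with probability at least 1/2, and a run makes at most $(T+1)(K+2)$ moves. From any state, therefore, rest is reached within $A=\lceil 2(T+1)(K+2)/\delta\rceil$ steps, except with probability $\delta$.

A step in mode (c) records the true outcome of the contest except with probability $\delta/T$. In mode (b), suppose that the current circuit has performance at most $1-\varepsilon$. It is wrong on both conditions with probability at least $\varepsilon^2/4$, and then $b$ is installed with probability at least 1/3. So the chance that a run comes to rest on such a circuit by exhausting the counter is at most $\delta$. Altogether, except with probability $4\delta$, a fresh run ends within $A$ steps at a circuit of performance above $1-\varepsilon$.

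Take $L=\lceil8A/\varepsilon\rceil$ and $g=A+\lceil8L/\varepsilon\rceil$. The probability that no fresh run begins by step $g$ is at most $\delta+\varepsilon/8$. The probability that one begins in the last $A$ steps is at most $\varepsilon/8$. The expected number of fresh runs is at most $g/L\le10/\varepsilon$, so one of them fails with probability at most $40\delta/\varepsilon$. These bounds sum to less than $\varepsilon$. ■

## 4 Limits that Survive Sharing

**Theorem 4.1** *For every $a$ there is an $\alpha>0$ such that the following holds for large $n$. Let $D$ be uniform and let $f$ be a random parity function. If $s\le n^a$ and $pg\le2^{n^\alpha}$, then for any representation class, neighborhood, tolerance and fixed starting point,*
$$\Pr\big[\mathrm{Perf}_f(r_g,D)\ge2^{-n/4}\big]\le2^{-n^\alpha}.$$

We derive this from a statement about a single polytope. Throughout the section $D$ is arbitrary, and $\mathcal F$ is a set of $Q$ Boolean functions with $|E_D[ff']|\le1/Q$ for distinct $f,f'\in\mathcal F$. The symbol $E_f$ denotes the average over $\mathcal F$. Let $U$ be the distribution on $\Omega$ in which $x$ is drawn from $D$ and $y$ is an independent fair sign.

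**Theorem 4.2** *There is an absolute constant $c$ with the following property. Let $\ell\ge c$ and $h\ge1$ be integers with*
$$ps\le2^\ell,\qquad s\le\ell^{2^h},\qquad \log_2Q\ge\ell^{ch^2}.$$
*Then every polytope $K$ with $p$ sides satisfies $E_f\max\{P_f^s(K)-U^s(K),\,0\}\le2^{-\ell}$.*

Since $2^h$ outgrows $h^2$, the sample size may be any power of $\log Q$, which is far more than is needed to determine $f$.

**Proof of Theorem 4.1** Consider any $\mathcal F,\ell,h$ that satisfy the hypotheses of Theorem 4.2 with $2p$ in place of $p$. Compare the real evolution with the null evolution, whose samples come from $U^s$. By Proposition 3.1, from any fixed representation their next steps differ in total variation by at most $2p2^{-\ell}$, on average over $f$. The null evolution does not depend on $f$. Coupling step by step, the two evolutions therefore diverge with probability at most $2pg2^{-\ell}$.

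The Gram matrix of $\mathcal F$ has norm at most 2, so $E_f\mathrm{Perf}_f(r,D)^2\le2/Q$ for every fixed $r$. Hence
$$\Pr\big[\mathrm{Perf}_f(r_g,D)\ge Q^{-1/4}\big]\le2pg2^{-\ell}+2Q^{-1/2}.\tag{1}$$
For parities $Q=2^n$. Choose $h$ with $2^h\ge2ach^2$, and put $\ell=\lfloor n^{1/(ch^2)}\rfloor$ and $\alpha=1/(2ch^2)$. ■

Taking instead $\ell=O(\log n)$ and $h=\lceil\log_2\ell\rceil$ in (1) gives a general limitation. If $C$ is evolvable over $D$, its statistical query dimension [13], the largest $Q$ for which it contains such an $\mathcal F$, satisfies $\log Q\le\exp(O((\log\log n)^3))=n^{o(1)}$.

The proof of Theorem 4.2 uses three known facts.

**Fact 4.1** (Bernstein) *If the $N_i$ are independent Poisson variables with means $m_i$, and $|a_i|\le H$ and $\sum m_ia_i^2\le\sigma^2$, then*
$$\Pr\Big[\big|\textstyle\sum a_i(N_i-m_i)\big|>\nu\Big]\le2\exp\big(-\nu^2/(2\sigma^2+2H\nu/3)\big).$$

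**Fact 4.2** (Ball growing, see [14]) *For any $\rho>0$, a pseudometric space of $M$ points can be partitioned into clusters of diameter at most $2\rho\log_2M$, colored with at most $\log_2(2M)$ colors, so that distinct clusters of one color are more than $\rho$ apart.*

**Proof** Around any remaining point take the least $i\ge0$ for which the ball of radius $(i+1)\rho$ has at most twice as many remaining points as the ball of radius $i\rho$. Then $i\le\log_2M$. Make the smaller ball a cluster, set aside the rest of the larger, and repeat. This colors at least half the points. Continue with a new color on those set aside. ■

**Fact 4.3** (Linial, Mansour and Nisan [15]; see [16, Section 4.4]) *A CNF of width $w$ on the uniform Boolean cube has Fourier weight at most $\eta$ above degree $O(w\log(1/\eta))$.*

The *weight* of $u:\Omega\to\mathbb Z$ is $\mathrm{wt}(u)=s\Pr_U[u\ne0]$, and the *distance* between $u$ and $u'$ is $\mathrm{wt}(u-u')$. A *form* is such a function $u$ together with an offset $\theta_u$. Its *value* is $\xi_u=S(u)-\theta_u$. In a family of forms, $u$ is *$\Delta$-leading* at the vector $\xi$ if $\xi_u\ge\max_{u'}\xi_{u'}-\Delta$.

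The central step says that the leading forms are seldom far apart. Its ancestor is Nazarov's bound on the Gaussian surface area of a polytope (see [17]), which rests on the disjointness of the regions obtained by pushing the facets outward.

**Proposition 4.1** *Let $H\ge20$ be an integer and $V\ge H^{100}$. Consider $M\le e^H/2$ forms, each with $|u|\le H$ and $\mathrm{wt}(u)\le V$. Let $Z$ be the largest number of $H$-leading forms with pairwise distances above $V^{0.9}$. Then $EZ\le300H\sqrt s$ under $U^s$.*

**Proof** Let the sample size be Poisson with mean $s$, so that the multiplicities $N_\omega$ of the points $\omega\in\Omega$ are independent Poisson variables with means $sU(\omega)$. The size equals $s$ with probability at least $1/(3\sqrt s)$, so it suffices to show that $EZ\le100H$ in this setting. Put
$$\lambda=V^{-2/3},\qquad\nu=H^3V^{1/6},\qquad\rho=4H\nu/\lambda .$$

Apply Fact 4.2. There are at most $1.5H$ colors, and the clusters have diameter at most $12H^5V^{5/6}\le V^{0.9}$. Fix one color. It suffices to show that the expected number of its clusters containing an $H$-leading form is at most 60. Sums over $u$ below range over the forms of this color.

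For $u$ in a cluster $\mathcal C$ let
$$\pi_u(\xi)=e^{\xi_u/\nu}\Big/\sum_{u'\in\mathcal C}e^{\xi_{u'}/\nu}.$$
If $\mathcal C$ contains an $H$-leading form, then its members that are not $(H+H\nu)$-leading have total $\pi$-mass at most $Me^{-H}\le1/2$. The number of such clusters is thus at most $2\sum_u\Phi_u(\xi)$, where
$$\Phi_u(\xi)=\pi_u(\xi)\,\mathbf 1[u\text{ is }(H+H\nu)\text{-leading at }\xi].$$
Write $\langle u,u'\rangle=sE_U[uu']$, let $\Gamma_u$ be the vector $(\langle u,u'\rangle)_{u'}$, and define
$$\Psi_u(\xi)=\pi_u(\xi-\lambda\Gamma_u)\,\mathbf 1[u\text{ is }2H\nu\text{-leading at }\xi-\lambda\Gamma_u].$$

**Claim 4.1** *(a) $\sum_u\Psi_u(\xi)\le1$ for every real vector $\xi$. (b) $E\Phi_u\le e^3E\Psi_u+(e^2+1)/M$ for every $u$.*

(a) Suppose that $\Psi_u(\xi)$ and $\Psi_{u'}(\xi)$ are both nonzero. Then
$$\xi_u-\lambda\langle u,u\rangle\ge\xi_{u'}-\lambda\langle u,u'\rangle-2H\nu,$$
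and likewise with $u$ and $u'$ exchanged. Adding gives $\langle u-u',u-u'\rangle\le\rho$. As $u-u'$ takes integer values, $\mathrm{wt}(u-u')\le\rho$. So all the nonzero terms belong to one cluster $\mathcal C$.

Put $\bar\xi_u=\xi_u-\lambda\langle u,u\rangle/2$. Since $\langle u,u-u'\rangle\ge(\langle u,u\rangle-\langle u',u'\rangle)/2$,
$$\frac1{\pi_u(\xi-\lambda\Gamma_u)}=\sum_{u'\in\mathcal C}e^{(\xi_{u'}-\xi_u+\lambda\langle u,u-u'\rangle)/\nu}\ge\frac1{\pi_u(\bar\xi)}.$$
The numbers $\pi_u(\bar\xi)$ sum to 1 over $\mathcal C$, which proves (a).

(b) Let $\xi'$ be the vector of values for a Poisson sample with means $sU(\omega)(1+\lambda u(\omega))$. Couple the two samples so that their multiplicities at $\omega$ differ by independent Poisson variables of mean $\lambda sU(\omega)|u(\omega)|$. Then $\xi'-\xi$ has mean $\lambda\Gamma_u$, and each coordinate has variance at most $\lambda H^3V=H^3V^{1/3}$. By Fact 4.1, $\|\xi'-\lambda\Gamma_u-\xi\|_\infty\le\nu$ except with probability $2Me^{-H^3/3}\le1/M$. When this holds, $\Phi_u(\xi)\le e^2\Psi_u(\xi')$.

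The likelihood ratio of the new sample to the old is $L=e^{-\lambda sE_Uu}\prod_\omega(1+\lambda u(\omega))^{N_\omega}$. As $\lambda H(H+1)\le1$,
$$EL^{H+1}=\exp\Big(sE_U\big[(1+\lambda u)^{H+1}-1-(H+1)\lambda u\big]\Big)\le\exp\big((H+1)^2\lambda^2H^2V\big)\le2 .$$
Hence $E[L\,\mathbf 1[L>e]]\le2e^{-H}\le1/M$. It follows that $E\Psi_u(\xi')=E[L\Psi_u(\xi)]\le eE\Psi_u(\xi)+1/M$, which proves (b).

By the claim, $2\sum_uE\Phi_u\le2(e^3+e^2+1)<60$. ■

We turn this bound on an expectation into an exponential tail by applying it to subset sums. Call a set of forms *$W$-dissociated* if every nontrivial combination of their functions with coefficients in $\{-1,0,1\}$ has weight above $W$. The notion is adapted from additive combinatorics, as in Chang's lemma [18].

**Proposition 4.2** *Consider at most $p$ forms with $|u|\le b$ and $\mathrm{wt}(u)\le V$, where $b\ge1$. Let $H$ be an integer at least $\max\{20,\ kb,\ 2k\Delta,\ \ln(2(p+1)^k)\}$, and suppose that $V\ge H^{100}$. Under $U^s$, the probability that all the values are at most $\Delta$, while some $k$ forms with values at least $-\Delta$ are $V^{0.95}$-dissociated, is at most $300H\sqrt s\,2^{-k}$.*

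**Proof** Apply Proposition 4.1 to the sums of all subsets of at most $k$ forms, with weight bound $kV$. In the stated event every such sum has value at most $k\Delta$. The $2^k$ subset sums of the dissociated forms have values at least $-k\Delta$, so they are $H$-leading. Their pairwise distances exceed $V^{0.95}\ge(kV)^{0.9}$. Thus $Z\ge2^k$, and Markov's inequality applies. ■

Repeated use of Proposition 4.2 will leave only inequalities of small weight. We treat these by the construction in Razborov's proof [19] of Bazzi's theorem [20].

**Proposition 4.3** *Consider at most $p$ forms of weight at most $V$. Let $T_j$ indicate that the $j$th has positive value, and let $F=\prod_j(1-T_j)$. For $0<\eta<1/2$ there are $d=O((V+\log(p/\eta))\log(p/\eta))$ and a function $q=1-\sum_jT_j\tilde F_j$ with $E_{U^s}[q^2-F]\le\eta$. Each $\tilde F_j$ is a sum of at most $(s+1)^d$ terms, each bounded by $2^d$ and depending on at most $d$ of the $z_i$. Moreover $q=1$ wherever $F=1$, so that $q^2\ge F$.*

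**Proof** Let $F_j=\prod_{j'<j}(1-T_{j'})$, so that $F=1-\sum_jT_jF_j$. Let $\tilde F_j$ be the part of degree at most $d$ in the orthogonal (Efron–Stein) decomposition of $F_j$ [16, Chapter 8]. It has the stated form. The last assertion is immediate, and gives $q^2-F=(q-F)^2$. So it suffices to show that $E(F_j-\tilde F_j)^2\le\eta'$, where $\eta'=\eta/p^2$.

We pass to the Boolean cube as in [21]. Draw independent samples $z^0,z^1$ and set $F^*(e)=F_j(z_1^{e_1},\dots,z_s^{e_s})$ for $e\in\{0,1\}^s$. A form depends on $e_i$ only if its function is nonzero at $z_i^0$ or $z_i^1$. Put $w=\lceil12V+\log_2(4p/\eta')\rceil$. By the Chernoff bound every form depends on at most $w$ coordinates, except with probability $p2^{-w}\le\eta'/4$. In that case $F^*$ is a CNF of width $w$. By Fact 4.3 its expected Fourier weight above some degree $d_0=O(w\log(1/\eta'))$ is at most $\eta'/2$.

Let $W_k$ denote squared norm at degree $k$. Flipping $e_i$ amounts to resampling $z_i$, so computing the noise stability in two ways gives, for $0\le\zeta\le1$,
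$$\sum_kEW_k(F^*)\,\zeta^k=\sum_kW_k(F_j)\Big(\frac{1+\zeta}2\Big)^k .$$
Comparing coefficients, at least half the squared norm of $F_j$ above degree $2d_0$ appears in $F^*$ above degree $d_0$. Hence $d=2d_0$ suffices. ■

Next we describe functions that cannot tell $P_f$ from $U$. Fix a polytope and let $\xi\in\mathbb R^p$ be the vector of values $S(\phi_j)-\theta_j$. Call $G:\mathbb R^p\to[0,1]$ *smooth* if, for every real $\xi$, the function $w\mapsto G(\xi+w)$ extends analytically to the complex polydisc $\|w\|_\infty\le2$ and has modulus at most 2 there. A *simple test of order $d$* is a function
$$\Theta(z)=G(\xi)\,\beta(z)\prod_{i=1}^s\chi(z_i),$$
where $G$ is smooth, $\beta$ depends on at most $d$ of the $z_i$, and $\beta$ and $\chi$ are complex valued with modulus at most 1.

**Proposition 4.4** *Let $\gamma=\sqrt{2/Q}$. For every simple test $\Theta$ of order $d$ and every positive integer $\kappa$,*
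$$E_f\big|E_{P_f^s}\Theta-E_{U^s}\Theta\big|\le s\big(2^{1-\kappa}+2(p+1)^\kappa\gamma\big)+2^d\gamma .$$

**Proof** The density of $P_f$ with respect to $U$ is $1+e_f$, where $e_f(x,y)=yf(x)$. For a nonempty set $I$ of coordinates, the functions $\prod_{i\in I}e_f(z_i)$ have a Gram matrix of norm at most 2. So their correlation with any fixed function bounded by 1 has average modulus at most $\gamma$.

Let $I_0$ be the set of coordinates on which $\beta$ depends. Change the distributions of the other coordinates from $P_f$ to $U$, one at a time. With everything except $z_i$ fixed, $\Theta$ is a constant of modulus at most 1 times $\chi(z_i)G(\xi^0+\phi(z_i))$, where $\xi^0$ is real and $\phi=(\phi_1,\dots,\phi_p)$.

By Cauchy's estimates the Taylor coefficients of $G$ at $\xi^0$ are at most 2 in modulus. For $\|w\|_\infty\le1$ the homogeneous part of degree $k$ is at most $2^{1-k}$, as one sees by restricting to the complex line through $w$. One change therefore alters the expectation by at most
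$$2^{1-\kappa}+2\sum_\mu\big|E_U[e_f\,\chi\,\mu(\phi)]\big|,$$
where $\mu$ ranges over the at most $(p+1)^\kappa$ monomials of degree at most $\kappa$. This bound does not involve the other coordinates, and each summand averages at most $\gamma$ over $f$.

After these changes, integrating out the coordinates outside $I_0$ leaves a function bounded by 1 that does not depend on $f$. Expanding $\prod_{i\in I_0}(1+e_f(z_i))$ bounds the remaining difference by $2^d\gamma$ on average. ■

**Proof of Theorem 4.2** Since $s\le2^\ell$ we may assume that $h\le\lceil\log_2\ell\rceil$. Put
$$m=14h,\quad\delta=2^{-2\ell},\quad k_i=\ell^{2i},\quad\Delta=\ell^{2m+2},\quad H=\ell^{10m^2},\quad V_i=\max\{s^{0.95^i},H^{100}\}.$$
Then $V_0\ge s$ and $V_i\ge V_{i-1}^{0.95}$. Also $V_m=H^{100}$, because $0.95^{14}<1/2$. For large $\ell$ we have $300H\le2^\ell$.

*Plans.* A *plan* is a list $J=(J_1,\dots,J_m)$ of sets of sides, called *pivots*, built as follows. Initially every side $j$ is alive and has residual $\phi_j$. At stage $i$, the set $J_i$ consists of fewer than $k_i$ living sides. A living side stays alive if its residual is within distance $V_i$ of some $\{-1,0,1\}$-combination of the residuals of $J_i$. In that case the lexicographically first such combination is subtracted from its residual. The other sides are dropped.

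After stage $i$ the residuals have weight at most $V_i$ and modulus at most $k_1\cdots k_i\le H$. Each is $\phi_j$ minus an integer combination of the original functions of the pivots. Nothing so far depends on the sample.

A *reading* $\sigma$ assigns to each pivot $j$ an integer in $[-s,s]$. It is *correct* if these integers are the sums $S(\phi_j)$. Given $\sigma$, make each residual into a form by moving the assigned values into its offset. When $\sigma$ is correct, the residual form of side $j$ has value $\xi_j$.

There are at most $2^{2\ell(k_1+\dots+k_i)}\le2^{4\ell^{2i+1}}$ choices for the first $i$ stages together with a reading. In particular there are at most $\Lambda=2^{4\ell^{2m+1}}$ pairs $(J,\sigma)$. For large $\ell$ we have $(2\Lambda+p)e^{-\Delta/20}\le\delta$.

**Claim 4.2** *Except with probability $\delta$ under $U^s$, either some $\xi_j>\Delta$, or there is a plan that drops only sides with $\xi_j<-\Delta$.*

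For each $i$, and each choice of the first $i-1$ stages with a reading, apply Proposition 4.2 to the living residual forms, with $k=k_i$ and $V=V_{i-1}$. The probability that any of these events occurs is at most
$$\sum_{i=1}^m2^{4\ell^{2i-1}}\cdot300H\sqrt s\cdot2^{-\ell^{2i}}\le\delta .$$
Suppose that none occurs and that all $\xi_j\le\Delta$. Call side $j$ *tight* if $\xi_j\ge-\Delta$. Build a plan using correct readings, taking for $J_i$ a maximal set of tight sides whose residuals are $V_i$-dissociated. Then $|J_i|<k_i$. By maximality the residual of every tight side is within $V_i$ of a combination of those of $J_i$, so the tight sides all stay alive. This proves the claim.

*Choosing a plan smoothly.* Define
$$A_J=\Big(1+\sum_{j\text{ dropped by }J}e^{(\xi_j+\Delta/2)/10}\Big)^{-1},\qquad B=\Big(1+\sum_je^{(\xi_j-\Delta/2)/10}\Big)^{-1},\qquad G_J=\frac{BA_J}{\sum_{J'}A_{J'}}.$$
Each $G_J$ is smooth. Indeed, a complex shift with $\|w\|_\infty\le2$ multiplies each exponential by a number with modulus between $e^{-0.2}$ and $e^{0.2}$ and argument in $[-0.2,0.2]$. So $B$ and each $A_J$ are multiplied by numbers with argument in that interval and modulus between $e^{-0.2}$ and $e^{0.2}/\cos0.2$. No denominator vanishes, and $|G_J|$ grows by a factor of at most $(e^{0.2}/\cos0.2)^3<2$.

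Let $K_J\supseteq K$ be the polytope defined by the sides that $J$ leaves alive, and let $Y=\sum_JG_J\mathbf 1_{K_J}$, so that $0\le Y\le1$. On $K$ we have $Y=B\ge1-\delta$.

Now take a sample outside $K$ for which the conclusion of Claim 4.2 holds. If some $\xi_j>\Delta$ then $Y\le B\le\delta$. Otherwise some plan has $A_J\ge1/2$. Every plan whose $K_J$ contains the sample has dropped a violated side, and so has $A_J\le e^{-\Delta/20}$. Again $Y\le\delta$. We conclude that
$$\mathbf 1_K\le Y+\delta\ \text{ everywhere},\qquad E_{U^s}Y\le U^s(K)+2\delta.\tag{2}$$

*Reduction to simple tests.* Apply Proposition 4.3, with $V=H^{100}$ and $\eta=\delta/\Lambda$, to the final residual forms of each pair $(J,\sigma)$. This gives functions $q_{J,\sigma}$, with $d=\ell^{O(h^2)}$. Let $I_{J,\sigma}$ indicate that $\sigma$ is correct, and put
$$Y^+=\sum_{J,\sigma}G_J\,I_{J,\sigma}\,q_{J,\sigma}^2 .$$
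Then $Y^+\ge Y$ everywhere, and $E_{U^s}Y^+\le E_{U^s}Y+\delta$.

Expand the squares. When $\sigma$ is correct, $T_j$ indicates that $\xi_j>0$. Hence each factor $I_{J,\sigma}$, $I_{J,\sigma}T_j$ or $I_{J,\sigma}T_jT_{j'}$ is a function of $\ell^{O(h)}$ of the sums $S(\phi_j)$. By Fourier inversion modulo $2s+1$ it is a combination of $2^{\ell^{O(h)}}$ products $\prod_i\chi(z_i)$, with $|\chi|=1$ and coefficients of modulus at most 1.

It follows that $Y^+$ is a combination of simple tests of order $2d$ whose coefficients have total modulus $2^{\ell^{O(h^2)}}$. Apply Proposition 4.4 with a sufficiently large $\kappa=\ell^{O(h^2)}$. All the implied constants are absolute, so for $c$ large enough
$$E_f\big|E_{P_f^s}Y^+-E_{U^s}Y^+\big|\le\delta .$$
Together with (2) this bounds the quantity in the theorem by $5\delta\le2^{-\ell}$. ■

## 5 Structures Evolvable for All Distributions

**Theorem 5.1** *Every class learnable from statistical queries is evolvable. In particular conjunctions, decision lists and halfspaces are evolvable for all distributions.*

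**Proof** The constant $1$ outscores the constant $-1$ on two conditions exactly when both are positive. In that case $\phi$ also outscores $-1$, unless $\phi=-1$ on both. Hence
$$\mathrm{Win}(-1,\{\phi,1\})-\mathrm{Win}(-1,\{\phi\})=\Pr\nolimits_D[f=1,\ \phi=-1]^2,$$
and symmetrically
$$\mathrm{Win}(1,\{\phi,-1\})-\mathrm{Win}(1,\{\phi\})=\Pr\nolimits_D[f=-1,\ \phi=1]^2 .$$
For a statistical query $\psi$, the probability that $\psi(x,f(x))=-1$ is the sum of one probability of each kind. Estimating the left sides to within a small multiple of $\tau^2$, by repeated contests, answers the query with tolerance $\tau$. Proposition 3.2 now applies. The classes named are learnable from statistical queries by [3] and [22]. ■

Contests measure something further. A *cover* is a set $\mathcal M$ of Boolean functions such that every condition is accepted, that is, given value 1, by some member. Let $\mathrm{Sep}(\mathcal M)$ be the probability that two independent conditions are both positive and that no member of $\mathcal M$ accepts both.

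**Proposition 5.1** *If $\mathcal M$ is a cover and $b$ is a random parity function with a random sign, then*
$$E_b\big[\mathrm{Win}(b,\mathcal M\cup\{1\})-\mathrm{Win}(b,\mathcal M)\big]=\mathrm{Sep}(\mathcal M)/2 .$$

**Proof** If either condition is positive, some member of $\mathcal M$ is right at least once. So adding the constant 1 raises the best score exactly in the event defining $\mathrm{Sep}$, and raises it from one correct answer to two. This changes the outcome exactly when $b$ is right once. In that event the two conditions are distinct, so this has probability 1/2. ■

Lines over a large finite field are hard to learn from statistical queries, although two points determine a line [11, 23]. A contest cannot perform arbitrary computations on two points. We therefore construct lines whose directions can be read off from values of $\mathrm{Sep}$.

Let $q$ be a large power of two, and $k$ the largest integer with $k!\le q$. Let $\mathbb F$ be the extension of $\mathrm{GF}(q)$ of degree $k+1$. Field elements are written as bit strings in fixed bases over $\mathrm{GF}(2)$.

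A *key* consists of nonzero elements $\mu_i\in\mathrm{GF}(q)$, one for each $i\in\mathrm{GF}(q)$, and elements $\gamma_1,\gamma_2$ each of which generates $\mathbb F$ over $\mathrm{GF}(q)$. Let $\beta^1$ be the bit string describing $(\mu,\gamma_2)$, and $\beta^2$ the one describing $(\mu,\gamma_1)$. Each has length $B=(q+k+1)\log_2q$. The key determines a direction $w\in\mathbb F^N$, where $N=2Bq$, by
$$w_{e,b,i}=\mu_i\sum_{j=0}^{k-1+\beta^e_b}i^j\,\gamma_e^{\,2(b(k+1)+j)+1}\qquad(e\in\{1,2\},\ 1\le b\le B,\ i\in\mathrm{GF}(q)),$$
with $0^0=1$. Let Lines be the class of functions on $\mathbb F^N$ that are positive exactly on a line $x_0+\mathbb Fw$, for some $x_0$ and some key. A condition has $n=q^{2+o(1)}$ bits. Other input lengths are handled by ignoring surplus bits.

**Fact 5.1** (Weil; see [24, Theorem 5.38]) *Let $\mathrm{Tr}$ be the trace from $\mathbb F$ to $\mathrm{GF}(2)$. If a polynomial $P$ over $\mathbb F$ has odd degree $d$, then $|E_{\gamma\in\mathbb F}(-1)^{\mathrm{Tr}\,P(\gamma)}|\le d/\sqrt{|\mathbb F|}$.*

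**Theorem 5.2** *Lines is evolvable for all distributions. Any algorithm that learns it to error $1/4$ over all distributions from $m$ statistical queries of tolerance $\tau<1/2$ has $m/\tau^2\ge n^{\Omega(\log n/\log\log n)}$.*

**Proof** *Evolvability.* We give a learner with error at most $\varepsilon$ that uses statistical queries and estimates of $\mathrm{Sep}$. Contests supply both, so Proposition 3.2 will apply.

Let $\pi_k$ be the probability that a random polynomial of degree less than $k$ over $\mathrm{GF}(q)$ has no root there. By inclusion and exclusion, $\pi_k=\sum_j(-1)^j\binom qjq^{-\min(j,k)}$. So for large $q$
$$|\pi_k-\pi_{k+1}|=(q^{-k}-q^{-k-1})\binom{q-1}k\ge\frac1{2\,k!}\ge\frac1{2q}.$$

Let $\delta_0$ be the probability that two independent conditions are distinct points of the line. The two level sets of a random $\mathrm{GF}(2)$-linear function form a cover whose expected $\mathrm{Sep}$ is $\delta_0/2$. So $\delta_0$ can be estimated.

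Let $\mathrm{tr}$ be the trace from $\mathbb F$ to $\mathrm{GF}(q)$. Fix $(e,b)$, draw $\lambda\in\mathbb F$ at random, and take the cover by the $q^2$ sets
$$\{x:\mathrm{tr}(\lambda x_{e,b,i})=a\},\qquad i,a\in\mathrm{GF}(q).$$
Two distinct points of the line differ by $\alpha w$ with $\alpha\ne0$. No set contains both exactly when the polynomial
$$\sum_{j=0}^{k-1+\beta_b^e}\mathrm{tr}\big(\lambda\alpha\gamma_e^{\,2(b(k+1)+j)+1}\big)\,i^j$$
has no root $i\in\mathrm{GF}(q)$. Squaring is an automorphism, so $\gamma_e^2$ also generates $\mathbb F$. The powers of $\gamma_e$ that occur here are therefore linearly independent over $\mathrm{GF}(q)$, and the coefficients are uniform and independent. Thus the expected $\mathrm{Sep}$ is $\delta_0\pi_{k+\beta_b^e}$, whatever $D$ may be.

Suppose that $\delta_0\ge\varepsilon^2/100$. Then estimates of inverse polynomial accuracy give every bit $\beta^e_b$, hence the key, and hence $w$. Choose a coordinate $o$ with $w_o\ne0$. The point $x-(x_o/w_o)w$ is the same for all positive $x$, and statistical queries give its bits. This identifies the line.

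Suppose instead that $\delta_0<\varepsilon^2/100$, and let $\theta$ be the probability of a positive condition. If $\theta\le\varepsilon/2$ the constant $-1$ is accurate enough. Otherwise let $\theta'$ be the largest probability of a single positive point. Since $\delta_0\ge\theta(\theta-\theta')$, we have $\theta-\theta'\le\varepsilon/50$. That point is found by taking the majority value of each bit among the positive conditions, and the function accepting it alone has error at most $\varepsilon/50$.

The learner forms all three candidates and chooses among them by statistical queries.

*Hardness.* We first show that, for a uniformly random key and any nonzero $c\in\mathbb F^N$,
$$\Pr[c\cdot w=0]\le\eta,\qquad\text{where }\eta=q^{-\Omega(k)}.\tag{3}$$
By symmetry suppose that $c_{1,b,i}\ne0$ for some $b$ and $i$. For this $b$ consider the $k$ sums $\sum_ic_{1,b,i}\mu_ii^j$, for $0\le j<k$. If at most $k$ of the $c_{1,b,i}$ are nonzero, the sums cannot all vanish, by Vandermonde's determinant. Otherwise their vanishing determines $k$ of the $\mu_i$ from the others. So some sum is nonzero except with probability $(q-1)^{-k}$.

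Fix such a $\mu$, and fix $\gamma_2$. This fixes $\beta^1$. The coordinates with $e=1$ then contribute to $c\cdot w$ a nonzero polynomial $P(\gamma_1)$, all of whose exponents are odd and lie between 3 and $d=2(B+1)(k+1)$. The coordinates with $e=2$ depend on $\gamma_1$ only through the bits of $\beta^2$, and contribute a function $A(\gamma_1)$ that is affine over $\mathrm{GF}(2)$.

For $\lambda\ne0$, the function $\mathrm{Tr}(\lambda A(\gamma))$ equals $\mathrm{Tr}(\lambda'\gamma)$ plus a constant, for some $\lambda'$. The polynomial $\lambda P(\gamma)+\lambda'\gamma$ has odd degree. Applying Fact 5.1 and averaging over $\lambda$ shows that $P+A$ vanishes on a fraction at most $1/|\mathbb F|+d/\sqrt{|\mathbb F|}$ of $\mathbb F$. At least half the elements of $\mathbb F$ generate it, so (3) follows.

Now choose the key and $x_0$ uniformly. Let $D$ be the equal mixture of the uniform distributions on the line and on $\mathbb F^N$. A character $(-1)^{\mathrm{Tr}(c\cdot x)}$ averages to zero on the line unless $c\cdot w=0$. By Parseval's identity and (3), the average on the line of any fixed function bounded by 1 has mean square deviation at most $\eta$ from its average on $\mathbb F^N$.

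Answer every query as if $x$ were uniform and $y$ an independent fair sign, and count the performance of the final hypothesis as one further query, with answer zero. The queries then do not depend on the line. We may assume that $\tau\ge4|\mathbb F|^{1-N}$, as otherwise the claimed bound is immediate. By Chebyshev's inequality each answer is valid except with probability $\eta/\tau^2$. If all are valid, the hypothesis has performance at most $\tau$, and so error above 1/4. A successful learner therefore has $(m+1)\eta/\tau^2=\Omega(1)$. Finally $k=\Theta(\log n/\log\log n)$. ■

## 6 Discussion

Whether competitors share their experiences changes which mechanisms can evolve. With separate samples, selection sees only the performance of each variant. With a common sample it also sees where the variants succeed and fail together. That information makes the standard classes of learning theory evolvable for all distributions, and goes beyond statistical queries. It still leaves evolution weaker than learning.

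The positive results have limitations. Our algorithms use redundant representations and very small samples, and their true performance may fall while a run is in progress. The definitions permit all of this, and some use of sampling noise is unavoidable. An algorithm that works under arbitrary inverse polynomial perturbations of the true performances is a correlational query algorithm, to which the lower bounds of [4, 5] apply.

Two quantitative questions remain. The first is whether the bound $2^{n^{\Omega(1)}}$ for parity can be raised to $2^{\Omega(n)}$. The second concerns a single distribution known in advance. Theorem 5.2 uses distributions that vary with the ideal function, so it refutes the containment of evolvability in statistical query learnability only in its distribution-independent form. For a known distribution we have shown that the statistical query dimension of an evolvable class is at most $2^{n^{o(1)}}$. We do not know whether it must be polynomial.

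## References

[1] L. G. Valiant. Evolvability. ECCC Report TR06-120 (2006); *J. ACM* **56**:1 (2009), article 3.

[2] L. G. Valiant. A theory of the learnable. *C. ACM* **27**:11 (1984) 1134-1142.

[3] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM* **45**:6 (1998) 983-1006.

[4] V. Feldman. Evolvability from learning algorithms. *Proc. STOC* (2008).

[5] V. Feldman. Distribution-independent evolvability of linear threshold functions. *Proc. COLT* (2011); arXiv:1103.4904.

[6] V. Feldman. Robustness of evolvability. *Proc. COLT* (2009).

[7] V. Kanade, L. G. Valiant and J. W. Vaughan. Evolution with drifting targets. *Proc. COLT* (2010); arXiv:1005.3566.

[8] P. Harsha, A. Klivans and R. Meka. An invariance principle for polytopes. *J. ACM* **59**:6 (2012).

[9] R. O'Donnell, R. A. Servedio and L.-Y. Tan. Fooling polytopes. *J. ACM* **69**:2 (2022).

[10] A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM* **50**:4 (2003).

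[11] V. Feldman and B. Ghazi. On the power of learning from k-wise queries. *Proc. ITCS* (2017).

[12] E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *Proc. NeurIPS* (2021); arXiv:2108.04190.

[13] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proc. STOC* (1994).

[14] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica* **13** (1993).

[15] N. Linial, Y. Mansour and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM* **40**:3 (1993).

[16] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[17] A. Klivans, R. O'Donnell and R. A. Servedio. Learning geometric concepts via Gaussian surface area. *Proc. FOCS* (2008).

[18] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.* **113** (2002).

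[19] A. Razborov. A simple proof of Bazzi's theorem. *ACM Trans. Computation Theory* **1**:1 (2009).

[20] L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Computing* **38**:6 (2009).

[21] E. Blais, R. O'Donnell and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning* **80** (2010).

[22] A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica* **22** (1998).

[23] V. Feldman. A general characterization of the statistical query complexity. *Proc. COLT* (2017).

[24] R. Lidl and H. Niederreiter. *Finite Fields*, second edition. Cambridge University Press, 1997.
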